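# Distribution-free tests and optimal outlier detection in high dimension, low sample size data

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension, a test that keeps its exact level under every population must be a permutation test, and such a test cannot tell whether a sample contains an outlier. We determine what replaces permutation tests when the sample size is fixed and the dimension grows, with features that are weakly dependent in an unknown order. The answer is a rotation test whose group is the orthogonal group of the group algebra of the permutations. We prove that these tests are asymptotically distribution-free for every statistic of a sum over features, with no condition on the mixing rate. Conversely, when the marginal laws of the features are sufficiently varied, every distribution-free test has the local power function of such a rotation test. For distance matrices, this yields a valid replacement for random rotation of the observations, whose underlying invariance requires a fourth-moment identity. It also gives the exact limit of distribution-free outlier detection: for every sample size $n\ge3$, the best guaranteed probability of identifying an outlier is that of Grubbs's rule for $n$ univariate normal observations.

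## 1 Introduction

Studies in genomics and imaging often record thousands of features on a handful of subjects. Before one subject is declared an outlier, the probability of a false declaration should be controlled. A small sample cannot validate a model for thousands of features, so this control should not depend on the population.

Classical theory says that this is impossible. A test with exact level $\alpha$ under all continuous populations is a permutation test (Scheffé 1943; Lehmann and Stein 1949). Averaged over the position of an outlier, its power is therefore $\alpha$. Exact outlier rules, such as that of Grubbs (1950), assume normality, as do their optimality properties (Paulson 1952; Kudô 1956).

High dimensionality offers a way out. In the framework of Hall et al. (2005) and Jung and Marron (2009), the sample size $n$ is fixed, the dimension $p$ grows, and the features are mixing in some unknown order. In this framework Lee and Jeon (2025) proposed the distance-of-distances (DOD) statistic, which separates outliers whose squared distances differ by order $p$. Following Chung and Ahn (2021), they calibrated it by randomly rotating the observations, and they described the test as distribution-free. Its justification, however, is left-sphericity, which forces independent observations to be normal.

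Several related results are known. Particular statistics have Student limits for fixed $n$ (Székely and Rizzo 2013; Li 2023), and Nakayama et al. (2024) applied Grubbs's test to principal component scores. Robinson and Latimer (2025) optimized anomaly detection over shrinkage statistics when $n$ is proportional to $p$. To our knowledge, neither the class of distribution-free tests nor their best power has been determined for fixed $n$.

Our starting point is that a Gaussian law with a finite symmetry group has a much larger, continuous one. This structure underlies the invariant normal models of Andersson (1975) and, for cyclic groups, the phase randomization of Theiler et al. (1992). Sums over many features are nearly Gaussian, so they inherit the larger symmetry.

We make three contributions. First, we show that randomization over the larger group is distribution-free (Theorem 1), in the spirit of the approximate symmetry of Canay et al. (2017). Second, and this is the main result, we prove a converse that applies to arbitrary functions of the data (Theorem 2). It is a high-dimensional counterpart of the Lehmann–Stein theorem. Müller (2011) obtained converses by requiring validity under every model with a given weak limit. We require it only for independent observations whose features form independent groups of bounded size. Third, we find the optimal distribution-free outlier rule and its exact limiting power (Theorem 3).

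Section 2 presents the rotations and their theory, Section 3 treats outlier detection, and Section 4 concludes. All proofs are in the supplementary material.

## 2 Proposed rotations and theoretical properties

### 2.1 Proposed rotations

Fix $n\ge3$ and $\alpha\in(0,1)$. The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has rows $\mathbf x_1,\dots,\mathbf x_n$ and columns $\mathbf z_1,\dots,\mathbf z_p$. Let $V$ be a finite-dimensional Euclidean space on which the permutation group $S_n$ acts orthogonally. We consider sums
$$
S=\sum_{k=1}^p f(\mathbf z_k),\qquad f:\mathbb R^n\to V,\qquad f(\sigma\mathbf z)=\sigma f(\mathbf z)\quad(\sigma\in S_n). \tag{1}
$$
Examples are the matrices of squared distances, $\ell_1$ distances and inner products, and the histograms of the rows.

A permutation test compares $S$ with its images $\sigma S$. We also allow signed combinations $uS=\sum_\sigma u_\sigma\,\sigma S$. Writing $u^*=\sum_\sigma u_\sigma\sigma^{-1}$, define the compact group
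$$
\mathbb U=\Big\{u\in\mathbb R[S_n]:\ u^*u=1,\ \sum_\sigma u_\sigma=1\Big\}.
$$
The irreducible representations of $S_n$ are real and are indexed by the partitions $\lambda$ of $n$ (see Diaconis 1988). If $d_\lambda$ are their dimensions, then $\mathbb R[S_n]$ is the direct sum of the algebras $\mathbb R^{d_\lambda\times d_\lambda}$. Hence, in suitable orthonormal coordinates,
$$
V=\bigoplus_\lambda\mathbb R^{d_\lambda\times m_\lambda},\qquad \mathbb U=\prod_{\lambda\ne(n)}O(d_\lambda). \tag{2}
$$
The group fixes the block $\lambda=(n)$ and multiplies each other block on the left by its own orthogonal matrix.

We call a measurable $\psi:V\to[0,1]$ a **$\mathbb U$-test** if $\int\psi(uy)\,du=\alpha$ for all $y$, where $du$ is the Haar probability measure. Any statistic $T$ gives such a test: compare $T(y)$ with the upper $\alpha$-quantile of $T(uy)$ and randomize at ties.

### 2.2 Theoretical properties

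A *population* is a sequence of laws on $\mathbb R^p$, $p=1,2,\dots$, with mean $\boldsymbol\mu$ and covariance $\boldsymbol\Sigma$. We use the following conditions.

- **(H1)** The eighth central moments of the coordinates are uniformly bounded.
- **(H2)** $\liminf_p \operatorname{tr}(\boldsymbol\Sigma)/p>0$.
- **(H3)** There are numbers $\rho(r)\to0$ and, for each $p$, an ordering of the coordinates with the following property. For all $m$ and $r$, the maximal correlation between the first $m$ coordinates and those after position $m+r$ is at most $\rho(r)$.

Condition (H3) is the usual $\rho$-mixing condition, with no rate. Let $\mathcal P$ be the class of populations satisfying (H1)–(H3). Let $\mathcal P_0\subset\mathcal P$ consist of those whose coordinates split into independent groups of size bounded in $p$.

A sequence of tests $\varphi_p:\mathbb R^{n\times p}\to[0,1]$ is **distribution-free** on a class if $\mathbb E\varphi_p\to\alpha$ whenever the rows are i.i.d. from a population in that class. Throughout, $N$ denotes an independent standard normal vector in the space at hand.

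The following lemma is a nonstationary version of a theorem of Ibragimov (1975).

**Lemma 1.** *Let $\xi_1,\dots,\xi_p$ be a centered triangular array that has uniformly bounded fourth moments and satisfies (H3). Put $T=\sum_k\xi_k$. If $p+\operatorname{Var}T=O(b_p^2)$, then*
$$
\mathbb E e^{iT/b_p}-\exp\{-\operatorname{Var}(T)/(2b_p^2)\}\to0 .
$$

To avoid conditions on the statistic, we add an arbitrarily small amount of noise. For $\eta>0$, put
$$
S^\eta=S+\eta(\|S\|+\sqrt p)\,N .
$$

**Theorem 1.** *Let the rows be i.i.d. from a population in $\mathcal P$. Let $S$ be as in (1), with $\mathbb E\|f(\mathbf z_k)\|^4$ uniformly bounded. For every $\eta>0$,*
$$
\sup_{\psi:V\to[0,1]}\Big|\mathbb E\psi(S^\eta)-\mathbb E\int\psi(uS^\eta)\,du\Big|\to0 .
$$
*In particular, every sequence of $\mathbb U$-tests applied to $S^\eta$ has limiting level $\alpha$. If $\liminf\mathbb E\|S\|^2/p>0$, the term $\sqrt p$ in $S^\eta$ may be omitted.*

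For the converse we need local alternatives. A *background* consists of a random label $\omega\sim\pi$ and laws $F_\omega$ on $\mathbb R$. Their variances are bounded away from zero, and their eighth central moments are bounded. Each feature draws its own label, so that the columns are i.i.d. from
$$
R=\int F_\omega^{\otimes n}\,d\pi(\omega).
$$
Let $\mathcal H$ be the space of centered functions in $L^2(R)$. A *local alternative with direction* $s\in\mathcal H$ has i.i.d. columns with $R$-density $1+s_p/\sqrt p$, where $s_p\to s$ in $\mathcal H$.

A *tilt* is a bounded measurable function $h(\omega,x)$ with $\int h(\omega,x)\,dF_\omega(x)=0$. Suppose that row $i$ is an outlier with marginals $(1+h/\sqrt p)F_\omega$. This alternative has direction
$$
s_i^h(\mathbf z)=\mathbb E\{h(\omega,z_i)\mid\mathbf z\}.
$$

We consider three choices of a background and a subspace $V\subset\mathcal H$.

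- **(A) Arbitrary alternatives.** The labels are the densities with values in $[1/2,3/2]$ with respect to a fixed law $\nu$, and $F_\omega=\omega\nu$. The law $\pi$ has full support on this set in the $L^2(\nu)$ metric. The space $V$ is any finite-dimensional $S_n$-invariant subspace.
- **(B) Arbitrary backgrounds.** The space $V$ is spanned by the $s_i^h$, where $1\le i\le n$ and $h$ ranges over a finite-dimensional space of tilts.
- **(C) Distances.** Here $R=\mathcal N(0,\mathbf I_n)$, and $V$ is spanned by the functions $(z_i-z_j)^2-2$. In this case only, tests must be unchanged when one vector is added to all rows.

**Theorem 2.** *In each of the cases (A)–(C), the following statements hold.*

*(i) Let $\varphi_p$ be distribution-free on $\mathcal P_0$. Every subsequence has a further subsequence, and a $\mathbb U$-test $\psi$ on $V$, such that the power of $\varphi_p$ in direction $s$ converges to $\mathbb E\psi(s+N)$ for all $s\in V$.*

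*(ii) For every $\mathbb U$-test $\psi$ on $V$, the function $s\mapsto\mathbb E\psi(s+N)$ is a pointwise limit of limiting power functions of tests from Theorem 1 that are distribution-free on all of $\mathcal P$.*

**Corollary 1.** *In these cases, the supremum of the limiting power of distribution-free tests in direction $s$ is the power of the $\mathbb U$-test based on $T(y)=\langle s,y\rangle$. Suppose that $s$ is the sum of a symmetric function and a nonzero element $s'$ of an irreducible subspace of $V$ of dimension $d\ge2$. Then the supremum is the power of the one-sided $t$-test with $d-1$ degrees of freedom and noncentrality $\|s'\|$.*

**Remark 1 (Hidden dependence).** The test in Theorem 2(i) may be designed with full knowledge of the background and the alternative. The obstacle is that dependence within small unknown groups of features can imitate a local alternative with a random Gaussian direction. A related effect occurs in the broken sample problem (Bai and Hsing 2005). We show that the directions so imitated are varied enough to force level $\alpha$ on every orbit of $\mathbb U$.

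**Remark 2 (Scope of the distance case).** Case (C) covers columns distributed as $\mathcal N(0,\mathbf I_n+\boldsymbol\Theta/\sqrt p)$ for any symmetric $\boldsymbol\Theta$, because translation invariance lets us doubly center $\boldsymbol\Theta$. This includes outliers with changed variances and groups of outliers that share a random mean shift.

It also includes two groups of equal size, where $\boldsymbol\Theta$ is proportional to $\mathbf c\mathbf c^\top$ with $c_i=\pm1$. The covariance of $(\mathbf c^\top\mathbf z)^2$ with $(z_i-\bar z)^2$ does not depend on $i$, so Corollary 1 applies with $d=n(n-3)/2$. Thus the $t$-test of Székely and Rizzo (2013), applied to squared distances and group labels, is optimal in this setting.

## 3 Proposed outlier detection procedure

### 3.1 Detection via random rotation

Let $A_{ij}$ be $\|\mathbf x_i-\mathbf x_j\|^2$ minus its average over all pairs. Decompose
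$$
A_{ij}=r_i+r_j+e_{ij},\qquad r_i=\frac1{n-2}\sum_{j\ne i}A_{ij}. \tag{3}
$$
The arrays $(r_i+r_j)$ and $(e_{ij})$ lie in inequivalent irreducible spaces $V_1$ and $V_2$, of dimensions $n-1$ and $n(n-3)/2$. The second is absent when $n=3$. The group $\mathbb U$ rotates the two parts independently. Their sizes are governed by
$$
v=\operatorname{Var}\|\mathbf x_1-\boldsymbol\mu\|^2,\qquad w=\operatorname{tr}\boldsymbol\Sigma^2,\qquad \tau^2=v+\frac{4w}{n-2}.
$$
Rotating the observations mixes the two parts, which is legitimate only for one ratio of their variances.

**Proposition 1.** *Let $n\ge4$, and let the rows be i.i.d. from a population in $\mathcal P$. All limit laws of $A/\tau$ are invariant under the maps $\mathbf X\mapsto\mathbf H\mathbf X$, with $\mathbf H$ orthogonal and $\mathbf H\mathbf 1=\mathbf 1$, if and only if $v/w\to2$.*

For independent features, $v-2w$ is the sum of the fourth cumulants. The following procedure has no such restriction.

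**Algorithm 1 (Outlier detection via two-part rotation).**

*Input:* $\mathbf X$, outlyingness statistics $t_1,\dots,t_n$ of an array, $\alpha$, a small $\eta>0$, and a number of rotations $B\ge1/\alpha$.

1. Compute $A$ and add $\eta\|A\|N$, with $N$ standard normal in $V_1\oplus V_2$. Decompose the result as in (3).
2. For $b=1,\dots,B$, decompose a new standard normal array in the same way. Rescale its two parts to the norms of those in Step 1, and call their sum $A_b$.
3. Let $c$ be the $\lfloor\alpha(B+1)\rfloor$-th largest of the values $\max_i t_i(A_b)$.
4. Return $\{i:t_i(A)>c\}$, with $A$ as modified in Step 1.

By Theorem 1, the limiting probability of any false declaration in a clean sample is at most $\alpha$ throughout $\mathcal P$. One may take $t_i$ to be the DOD statistic computed from squared distances, since that statistic depends only on $A$.

**Remark 3 (Control in contaminated samples).** Suppose that at most $k\le n-3$ rows, in fixed unknown positions, are arbitrary. Run the test on every set of at least $n-k$ rows. Declare row $i$ an outlier only if all such sets containing it are rejected. An inlier can then be declared only if the set of all inliers is rejected, so the limiting family-wise error rate is at most $\alpha$. This is the closure principle of Marcus et al. (1976).

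### 3.2 Optimal detection

For $\mathbf y\in\mathbb R^n$, *Grubbs's rule* declares the index of the largest entry if
$$
\max_i\frac{y_i-\bar y}{\|\mathbf y-\bar y\mathbf 1\|}>c_\alpha .
$$
The constant $c_\alpha$ gives this event probability $\alpha$ for i.i.d. normal entries. Let $\Gamma(\theta)$ be the probability that index 1 is declared when $\mathbf y\sim\mathcal N((\theta,0,\dots,0),\mathbf I_n)$.

Consider one outlier $\mathbf x^{(\mathrm O)}$, independent of the inliers, with mean $\boldsymbol\mu+\boldsymbol\delta$ and covariance $\boldsymbol\Sigma_{\mathrm O}$. Its separation is
$$
\Delta=\|\boldsymbol\delta\|^2+\operatorname{tr}\boldsymbol\Sigma_{\mathrm O}-\operatorname{tr}\boldsymbol\Sigma .
$$
The next condition says that the outlier fluctuates like an inlier.

- **(H4)** The outlier satisfies (H1), and it satisfies (H3) with the ordering of the inliers. The entries of $\boldsymbol\delta$ are bounded. The quantities $\boldsymbol\delta^\top\boldsymbol\Sigma\boldsymbol\delta$, $\operatorname{tr}(\boldsymbol\Sigma\boldsymbol\Sigma_{\mathrm O})-w$ and $\operatorname{Var}\|\mathbf x^{(\mathrm O)}-\boldsymbol\mu\|^2-v$ are $o(\tau^2)$.

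A *rule* is any possibly randomized map from $\mathbf X$ to a set of rows. It raises an *alarm* if the set is nonempty. It *succeeds* if the set consists of the outlier alone.

**Theorem 3.**

*(i) Apply Grubbs's rule to $(r_1,\dots,r_n)$ in (3). For every population in $\mathcal P$, its false alarm probability tends to $\alpha$. Under (H4) with $\Delta/\tau\to\theta$, its success probability tends to $\Gamma(\theta)$.*

*(ii) Take any rule whose false alarm probability has upper limit at most $\alpha$ for every population in $\mathcal P_0$. For all $\theta,\epsilon>0$, there are a population in $\mathcal P_0$ and an outlier satisfying (H4), with $\lim\Delta/\tau\ge\theta$, for which the success probability has lower limit at most $\Gamma(\theta)+\epsilon$.*

*(iii) Fix any background and any tilt $h$ with $\theta=\|s_1^h-s_2^h\|/\sqrt2>0$. Take a rule whose alarm is distribution-free on $\mathcal P_0$. Its success probability against the tilted outlier, averaged over the $n$ positions, has upper limit at most $\Gamma(\theta)$. Grubbs's rule applied to $S^\eta$ with $f=(s_1^h,\dots,s_n^h)$ is distribution-free on $\mathcal P$ and attains this bound as $\eta\downarrow0$.*

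**Remark 4 (What the dimension provides).** Parts (i) and (ii) identify $\Gamma(\theta)$ as the exact maximin success probability. When $v$ and $w$ are of order $p$, the critical separation is of order $\sqrt p$. High dimensionality thus supplies the normality that the classical outlier test assumes. It does not supply the variance, which must still be estimated with $n-2$ degrees of freedom, however large $p$ is.

## 4 Conclusion

For a fixed sample size and weakly dependent features, the group $\mathbb U$ plays the role that permutations play in classical nonparametrics. Its tests are distribution-free, and in cases (A)–(C) they exhaust the attainable local power functions. This gives a valid calibration for distance-based outlier statistics and an optimal rule for identifying a single outlier.

The results are asymptotic in $p$, and we have not studied their numerical accuracy. The converse relies on the order of the features being unknown. Growing sample sizes and strong common factors, which violate (H3), are not covered.

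## Supplementary material

The letter $K$ denotes constants that do not depend on $p$.

### S.1 Proof of Lemma 1

For a set $I$ of indices, put $T_I=\sum_{k\in I}\xi_k$ and $Q(I)=|I|+\operatorname{Var}T_I$. Adding or removing one index changes $\sqrt{Q(I)}$ by at most $K$.

**Splitting.** Fix $r\ge1$ with $\rho(r)\le1/20$. We claim that there is $Q_0=Q_0(r)$ with the following property. Every interval $I$ with $Q(I)\ge Q_0$ splits into consecutive intervals $I_1,J,I_2$ such that
$$
|J|=r,\qquad \max\{Q(I_1),Q(I_2)\}\le0.6\,Q(I). \tag{S.1}
$$
For large $Q_0$ we have $|I|>r$. Slide $J$ across $I$. The difference $\sqrt{Q(I_1)}-\sqrt{Q(I_2)}$ changes sign in bounded steps, so it is bounded at some position. Moreover,
$$
0.95\{Q(I_1)+Q(I_2)\}\le Q(I_1\cup I_2)\le\{\sqrt{Q(I)}+rK\}^2 .
$$
These two facts give (S.1).

**Fourth moments.** Write $U=T_{I_1}$, $U'=T_{I_2}$ and $\rho=\rho(r)$. On functions $Y$ of $U'$, the operator $Y\mapsto\mathbb E(Y\mid U)-\mathbb EY$ has norm at most $\rho$ in $L^2$ and at most 2 in $L^\infty$. By the Riesz–Thorin theorem, its norm in $L^4$ is at most $\sqrt{2\rho}$. Hence $|\mathbb EU^3U'|\le\sqrt{2\rho}\,\|U\|_4^3\|U'\|_4$, and likewise with $U$ and $U'$ exchanged. Bounding $\operatorname{Cov}(U^2,U'^2)$ by (H3), we get
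$$
\mathbb E(U+U')^4\le(1+3\rho+4\sqrt{2\rho})(\mathbb EU^4+\mathbb EU'^4)+6\,\mathbb EU^2\,\mathbb EU'^2 .
$$
Choose $r$ so that the first factor is at most $1.1$. Adding $T_J$ and using $(x+y)^4\le1.1x^4+Ky^4$ gives
$$
\mathbb ET_I^4\le1.21(\mathbb EU^4+\mathbb EU'^4)+KQ(I)^2 .
$$
Intervals with $Q(I)<Q_0$ have bounded length, and $1.21\cdot2\cdot0.6^2<1$. Induction on $|I|$ therefore gives $\mathbb ET_I^4\le K_1Q(I)^2$ for all intervals, with one constant $K_1$.

**Normal approximation.** Fix $j$, and then take a new, large $r$. Apply (S.1) recursively $j$ times to $\{1,\dots,p\}$, leaving intervals with $Q<Q_0$ unsplit. This produces at most $2^j$ intervals $I_l$, separated by gaps of length at least $r$. For large $p$, they satisfy $Q(I_l)\le K\,0.6^jb_p^2$.

The gaps contribute $o(b_p)$ in $L^2$. Replace the $T_{I_l}/b_p$ by independent copies. This changes the characteristic function and the variance of their sum by at most $K4^j\rho(r)$. For the independent sum, the error of the normal approximation to the characteristic function is at most
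$$
K\sum_l\frac{\mathbb E|T_{I_l}|^3}{b_p^3}\le K\Big(\sum_l\frac{\mathbb ET_{I_l}^2}{b_p^2}\Big)^{1/2}\Big(\sum_l\frac{\mathbb ET_{I_l}^4}{b_p^4}\Big)^{1/2}\le K\{1+4^j\rho(r)\}^{1/2}\,0.72^{j/2}.
$$
Let $p\to\infty$, then $r\to\infty$, and then $j\to\infty$. ∎

### S.2 Proofs of Theorem 1 and Proposition 1

**Theorem 1.** For independent pairs, the maximal correlation between the collection of first members and the collection of second members is the largest of the individual maximal correlations (Witsenhausen 1975). Hence the columns satisfy (H3).

Put $b_p^2=p+\mathbb E\|S\|^2$. Pass to any subsequence along which the mean and covariance of $S/b_p$ converge and $\sqrt p/b_p\to c$. By Lemma 1, $S/b_p$ converges in law to a Gaussian vector $Y$ with $c^2+\mathbb E\|Y\|^2=1$.

The law of $Y$ is $S_n$-invariant. Its mean is therefore fixed by every $u\in\mathbb U$, and its covariance $C$ commutes with $u$. Thus $uCu^*=Cuu^*=C$, and the law of $Y$ is $\mathbb U$-invariant. The same holds for $Y^\eta=Y+\eta(\|Y\|+c)N$.

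We have $\|Y\|+c>0$ almost surely. Wherever $\|y\|+c>0$, the law $\mathcal N(y,\eta^2(\|y\|+c)^2\mathbf I)$ is continuous in $(y,c)$ in total variation. By Skorokhod's representation, $S^\eta/b_p\to Y^\eta$ in total variation, which proves the claim.

If $\liminf\mathbb E\|S\|^2/p>0$, then $Y\ne0$ almost surely, and the argument works without $\sqrt p$. ∎

**Proposition 1.** Put $G_{ij}=\langle\mathbf x_i-\boldsymbol\mu,\mathbf x_j-\boldsymbol\mu\rangle$. The variables $G_{ij}$, $i\le j$, are uncorrelated. They have variance $v$ on the diagonal and $w$ off it. Since $\|\mathbf x_i-\mathbf x_j\|^2=G_{ii}+G_{jj}-2G_{ij}$, the covariance of $A$ is $(n-2)\tau^2$ times the identity on $V_1$ and $4w$ times the identity on $V_2$.

By (H2), $w\ge(\operatorname{tr}\boldsymbol\Sigma)^2/p$ is at least of order $p$. Lemma 1 then shows that the limit laws of $A/\tau$ are centered Gaussian with the limiting covariances. This bound also justifies omitting $\sqrt p$ in Algorithm 1.

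Double centering identifies $V_1\oplus V_2$ with the traceless symmetric matrices on $\mathbf 1^\perp$. The matrices $\mathbf H$ act irreducibly on this space by conjugation, so an invariant covariance is unique up to scale. Normal data have an invariant covariance and satisfy $v=2w$. Hence all limit laws are invariant exactly when $v/w\to2$. ∎

### S.3 Hidden dependence

**The limiting power function.** Fix a background and any tests $\varphi_p$. Choose an orthonormal basis $e_1,e_2,\dots$ of $\mathcal H$ consisting of bounded functions. Under $R^{\otimes p}$, pass to a subsequence along which $\varphi_p$ and all the sums $p^{-1/2}\sum_ke_j(\mathbf z_k)$ converge jointly in law. The limit defines a variable $\Psi\in[0,1]$ and an isonormal Gaussian process $W$ on $\mathcal H$. Put
$$
\beta(s)=\mathbb E\big[\Psi\exp\{W(s)-\|s\|^2/2\}\big].
$$
This function is 1-Lipschitz.

If $s$ is a finite combination of the $e_j$, Le Cam's third lemma shows that the power at the density $1+s/\sqrt p$ tends to $\beta(s)$. For such $s$, large $p$, and any density $1+s'/\sqrt p$, the two product laws are within $\|s-s'\|$ in total variation. This follows from Pinsker's inequality and the bound of relative entropy by $\chi^2$ divergence. Consequently, the power tends to $\beta(s)$ for every local alternative with direction $s\in\mathcal H$.

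On a finite-dimensional subspace $V$, we have
$$
\beta(s)=\mathbb E\psi(s+N),\qquad \psi(y)=\mathbb E(\Psi\mid W|_V=y). \tag{S.2}
$$
Finitely many sequences of tests can be treated jointly in the same way.

**The construction.** Let $\mathbf h=(h_1,\dots,h_d)$ be tilts with $\sum_j|h_j|\le1/2$. For independent uniform sign vectors $\mathbf g_1,\dots,\mathbf g_n\in\{\pm1\}^d$, define
$$
\chi^{\mathbf h}(\mathbf z)=\mathbb E_\omega\Big[\prod_{i=1}^n\{1+\mathbf g_i^\top\mathbf h(\omega,z_i)\}\,\Big|\,\mathbf z\Big]-1 .
$$
This is a centered random element of $\mathcal H$ with finitely many values. Let $C^{\mathbf h}\in\mathcal H\otimes\mathcal H$ be its covariance. Let $\mathcal C$ be the convex cone generated by these covariances, and let $\mathcal M$ be the linear space of the functions $\sum_is_i^h$.

**Lemma 2.** *Fix a tilt $h$, a vector $\mathbf t\in\mathbb R^n$, a covariance $C\in\mathcal C$ and $\epsilon>0$. There are an integer $L$ and, for every large $p$, a random choice of laws $P_1,\dots,P_n$ on $\mathbb R^p$ with the following properties.*

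1. *There is one partition of the coordinates into groups of size at most $L$ that are independent under every $P_i$.*
2. *The marginals of $P_i$ are $(1+t_ih/\sqrt p)F_{\omega_k}$, and $P_i=P_j$ whenever $t_i=t_j$.*
3. *Along the chosen subsequence, the average power under $P_1\otimes\dots\otimes P_n$ is eventually within $\epsilon$ of $\mathbb E\beta(\sum_it_is_i^h+\xi)$, where $\xi\sim\mathcal N(0,C)$.*

*Proof.* Write $C=a\sum_l a_lC^{\mathbf h^l}$ with $a>0$, $a_l\ge0$ and $\sum_l a_l=1$. Create $M=\lceil p/a\rceil$ groups, each with $L\ge2a$ slots. Give each group $c$ a vector $\mathbf h_c$, using $\mathbf h^l$ for a fraction of the groups that tends to $a_l$.

Place the $p$ coordinates in distinct slots uniformly at random, and draw independent labels $\omega_k\sim\pi$. These choices determine $P_i$ as follows. Row $i$ draws an independent sign vector $\mathbf g_{ic}$ for every group. Given the signs, its entries are independent, and a coordinate $k$ in group $c$ has law
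$$
\big\{1+\mathbf g_{ic}^\top\mathbf h_c(\omega_k,x)+t_ih(\omega_k,x)/\sqrt p\big\}\,F_{\omega_k}(dx).
$$
Properties 1 and 2 are immediate.

For property 3, condition on all the signs and average over the labels. A column in group $c$ then has an $R$-density $q_c$, with $4^{-n}\le q_c\le2^n$ for large $p$. Put $\bar q=M^{-1}\sum_cq_c$.

We first compare the columns with i.i.d. draws from $\bar qR$. For related comparisons of sampling with and without replacement, see Stam (1978) and Han and Niles-Weed (2024). Given the first $k$ columns and their slots, the density of the next column is the average $\bar q_k$ of $q_c$ over the free slots. The variance formula for sampling without replacement gives, pointwise and for $k<p$,
$$
\mathbb E(\bar q_k-\bar q)^2\le\frac{4^nk}{(ML-k)(ML-1)}\le\frac{Kp}{(ML)^2}.
$$
By the chain rule and convexity, the relative entropy of the columns with respect to $(\bar qR)^{\otimes p}$ is at most
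$$
\sum_{k<p}\mathbb E\int\frac{(\bar q_k-\bar q)^2}{\bar q}\,dR\le\frac{Ka^2}{L^2},
$$
where $K$ depends only on $n$. Choose $L$ so that the total variation distance is below $\epsilon/2$.

Now let the signs vary. The $q_c$ are independent and, uniformly,
$$
\mathbb Eq_c=1+p^{-1/2}\sum_it_is_i^h+O(p^{-1}),\qquad q_c-\mathbb Eq_c=\chi^{\mathbf h_c}+O(p^{-1/2}).
$$
The remainders in the second formula are centered and independent, so their contribution to $\sqrt p(\bar q-1)$ vanishes in mean square. The finite-dimensional central limit theorem gives
$$
\sqrt p(\bar q-1)\Rightarrow\sum_it_is_i^h+\xi\quad\text{in }\mathcal H .
$$
Skorokhod's representation and bounded convergence complete the proof. ∎

Suppose that all $t_i$ are equal. Choosing any one realization of the labels and slots for each $p$ then gives a population in $\mathcal P_0$. If $\varphi_p$ is distribution-free on $\mathcal P_0$, its level must therefore converge to $\alpha$ uniformly over realizations. Letting $\epsilon\downarrow0$, we obtain
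$$
\mathbb E\beta(m+\xi)=\alpha\qquad\text{for all } m\in\mathcal M,\ C\in\mathcal C,\ \xi\sim\mathcal N(0,C). \tag{S.3}
$$
If the level only has upper limit at most $\alpha$, then (S.3) holds with $\le$ in place of equality.

### S.4 Proofs of Theorem 2 and Corollary 1

**Step 1: From the cone to its span.** The Wiener chaos expansion gives
$$
\beta(s)=\sum_{k\ge0}\frac{\langle\beta_k,s^{\otimes k}\rangle}{k!},
$$
with symmetric tensors satisfying $\|\beta_k\|\le\sqrt{k!}$. Since $\sum_kx^k/\sqrt{k!}\le\sqrt2e^{x^2}$, we may take expectations term by term when $C$ has finite rank and is small. Thus
$$
\mathbb E\beta(m+\xi)=\sum_{j,l\ge0}\frac{\langle\beta_{j+2l},\,m^{\otimes j}\otimes C^{\otimes l}\rangle}{j!\,l!\,2^l}. \tag{S.4}
$$
Apply (S.3) to small positive combinations of elements of $\mathcal M$ and of $\mathcal C$, and compare coefficients. This gives $\beta_0=\alpha$ and, for $j+l\ge1$,
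$$
\langle\beta_{j+2l},\ m_1\otimes\dots\otimes m_j\otimes C_1\otimes\dots\otimes C_l\rangle=0. \tag{S.5}
$$
Since $j$ is arbitrary, any factor $C_i$ may also be replaced by $m\otimes m'$ with $m,m'\in\mathcal M$. Let $\mathcal L$ be the closed linear span of $\mathcal C$ and $\mathcal M\otimes\mathcal M$ in $\mathcal H\otimes\mathcal H$. By linearity and continuity, (S.5) holds for all $m_i\in\overline{\mathcal M}$ and $C_i\in\mathcal L$.

**Step 2: A sufficient condition.** Let $V_0$ be the space of $S_n$-fixed vectors of $V$, and let $V'$ be its orthogonal complement in $V$. Suppose that
$$
V_0\subset\overline{\mathcal M}\quad\text{and}\quad\mathcal L\text{ contains all symmetric }S_n\text{-invariant tensors in }V'\otimes V'. \tag{S.6}
$$
By (S.2), (S.4) and (S.5), the test $\psi$ then has mean $\alpha$ under $\mathcal N(m,\mathbf I+C)$. This holds for all $m\in V_0$ and all small invariant covariances $C$ on $V'$.

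In the coordinates (2), these laws have independent blocks $Y_\lambda$. The block $Y_{(n)}$ has a free mean. Every other block has i.i.d. $\mathcal N(0,\mathbf I+C_\lambda)$ rows, where $C_\lambda$ is any small positive semidefinite matrix. This is an exponential family whose natural parameter set has nonempty interior. Its sufficient statistic
$$
\big(Y_{(n)},\ (Y_\lambda^\top Y_\lambda)_{\lambda\ne(n)}\big)
$$
is therefore complete. The level sets of this statistic are exactly the orbits of $\mathbb U$. Hence $\int\psi(uy)\,du=\alpha$ almost everywhere. Setting $\psi=\alpha$ on the exceptional invariant null set makes $\psi$ a $\mathbb U$-test.

It remains to verify (S.6) in each case.

**Step 3: Case (A).** The density $dR/d\nu^{\otimes n}$ is symmetric and bounded away from zero and infinity. Multiplication by it identifies $\mathcal H$ with the centered functions in $L^2(\nu^{\otimes n})$, preserving the topology and the action of $S_n$. We work in the latter space.

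Take the tilt $h=1_B(\omega)e(x)/\omega(x)$, where $B$ is a ball of labels and $e$ is bounded with $\int e\,d\nu=0$. The corresponding element of $\mathcal M$ is
$$
\int_B\sum_{i=1}^n\omega^{\otimes(i-1)}\otimes e\otimes\omega^{\otimes(n-i)}\,d\pi(\omega).
$$
Divide by $\pi(B)>0$ and shrink $B$. It follows that $\overline{\mathcal M}$ contains the derivative of $\omega^{\otimes n}$ in direction $e$, at every label. Integrating along the segment from $1$ to $\omega$ gives $\omega^{\otimes n}-1\in\overline{\mathcal M}$. By polarization, the functions $\omega^{\otimes n}$ span a dense subspace of the symmetric functions. So $\overline{\mathcal M}$ contains all centered symmetric functions.

Next take disjoint balls $B,B'$ around labels $\omega\ne\omega'$, and small bounded centered functions $e_j,e_j'$. Define $\mathbf h$ from $B$ and the $e_j$ as above, and define $\mathbf h'$ from $B'$ and the $e_j'$. The balls are disjoint, so $\chi^{\mathbf h+\mathbf h'}=\chi^{\mathbf h}+\chi^{\mathbf h'}$ when the same signs are used. Hence $C^{\mathbf h+\mathbf h'}-C^{\mathbf h}-C^{\mathbf h'}$ is their cross-covariance plus its transpose.

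Divide by $\pi(B)\pi(B')$ and shrink the balls. We find that $\mathcal L$ contains
$$
J^{\otimes n}-(\omega\otimes\omega')^{\otimes n}+\text{transpose},\qquad J=\omega\otimes\omega'+\sum_je_j\otimes e_j' .
$$
Here $J^{\otimes n}$ denotes the kernel $\prod_iJ(z_i,z_i')$.

Let $\Pi$ be the projection onto the orthogonal complement of the symmetric functions. An invariant tensor is block diagonal with respect to $\Pi$. For the tensor above, the block on the symmetric functions lies in the closure of $\mathcal M\otimes\mathcal M$. Subtracting that block leaves
$$
(\Pi\otimes\Pi)\big(J^{\otimes n}+\text{transpose}\big)\in\mathcal L. \tag{S.7}
$$
Fix a finite-dimensional space $E$ of bounded functions that contains $1$ and has dimension at least two. Consider $J\in E\otimes E$ near $1\otimes1$, with integral one and distinct marginals. Every such $J$ has the required form, with $\omega,\omega'$ its marginals. The positive multiples of these kernels fill an open subset of $E\otimes E$. The expression in (S.7) is a homogeneous polynomial in $J$, so (S.7) holds for all $J\in E\otimes E$.

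By polarization, the kernels $J^{\otimes n}$ span all tensors in $E^{\otimes n}\otimes E^{\otimes n}$ that are invariant under simultaneous permutations. Letting $E$ increase to a dense subspace of $L^2(\nu)$ proves (S.6).

**Step 4: Case (B).** The fixed vectors of $V$ are the sums $\sum_is_i^h$, which lie in $\mathcal M$. As $\gamma\to0$,
$$
\gamma^{-2}C^{\gamma h}\to\sum_is_i^h\otimes s_i^h .
$$
Hence $\mathcal L$ contains $\sum_i(s_i^h-\bar s^h)^{\otimes2}$, where $\bar s^h=n^{-1}\sum_is_i^h$.

Let $\mathcal T$ be the given space of tilts. Then $V'$ is an equivariant image of $\mathbf 1^\perp\otimes\mathcal T$. By Schur's lemma, the symmetric invariant tensors on the latter space are spanned by the products of the identity on $\mathbf 1^\perp$ with $h\otimes h$. Their images are the tensors just found, so (S.6) holds.

**Step 5: Case (C).** Let $\Pi'$ denote conditional expectation given $\mathbf z-\bar z\mathbf 1$. Translation invariance gives $\beta(s)=\beta(\Pi's)$. Thus (S.5) remains true after applying $\Pi'$ to every factor. It suffices to verify (S.6) for the images of $\overline{\mathcal M}$ and $\mathcal L$.

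For one tilt $h$, put $h_I=\prod_{i\in I}h(z_i)$. Then
$$
C^{\gamma h}=\sum_{I\ne\emptyset}\gamma^{2|I|}\,h_I\otimes h_I . \tag{S.8}
$$
Extract the coefficients of $\gamma^2$ and $\gamma^4$, and approximate $x^2-1$ and $x$ in $L^2$ by tilts. This gives
$$
\sum_i(z_i^2-1)\in\overline{\mathcal M},\qquad\sum_i(z_i^2-1)^{\otimes2}\in\mathcal L,\qquad\sum_{i<j}(z_iz_j)^{\otimes2}\in\mathcal L .
$$
As in (3), $V$ is the sum of $V_0$ and two inequivalent irreducible spaces $V_1,V_2$.

Up to additive constants, $\Pi'$ maps $z_iz_j$ to $(z_i-\bar z)(z_j-\bar z)$. The image of the first expression therefore spans $V_0$. The functions $\Pi'(z_i^2-1)$ span $V_0\oplus V_1$, and together with the $\Pi'(z_iz_j)$ they span $V$. So the image of the first tensor is a positive scalar on $V_1$ and zero on $V_2$, while the image of the second is a positive scalar on $V_2$. This proves (S.6) and completes part (i).

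**Step 6: Part (ii).** Let $e_j$ be an orthonormal basis of $V$, and choose an equivariant version of $f(\mathbf z)=\sum_je_j(\mathbf z)e_j$. Let $f_m$ be $f1\{\|f\|\le m\}$ minus its $R$-mean, and form $S$ from $f_m$. Since $f_m$ is bounded and equivariant, Theorem 1 shows that $\psi(S^\eta/\sqrt p)$ is distribution-free on $\mathcal P$.

In direction $s$, the vector $S/\sqrt p$ converges in law to
$$
Y_m\sim\mathcal N\Big(\int f_ms\,dR,\ \operatorname{Cov}_Rf_m\Big).
$$
As in Section S.2, the power converges to $\mathbb E\psi\{Y_m+\eta(\|Y_m\|+1)N\}$.

For large $m$, the vector $Y_m$ has a density. For fixed $N$ and small $\eta$, the map $y\mapsto y+\eta(\|y\|+1)N$ is bi-Lipschitz. As $\eta\downarrow0$, it tends to the identity together with its derivative. By Scheffé's lemma, the limiting power then tends to $\mathbb E\psi(Y_m)$. Finally, $Y_m\to\mathcal N(s,\mathbf I)$ in total variation as $m\to\infty$. ∎

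**Corollary 1.** The power of a $\mathbb U$-test is $\mathbb E[\psi(N)\exp\{\langle s,N\rangle-\|s\|^2/2\}]$. Apply the Neyman–Pearson lemma on each orbit. In the special case, the symmetric part of $s$ contributes a constant on each orbit, and $\mathbb U$ acts as $O(d)$ on the irreducible subspace. The optimal test rejects for large $\langle s',y'\rangle/\|y'\|$, where $y'$ is the projection of $y$ on that subspace. This is the stated $t$-test. ∎

### S.5 Proof of Theorem 3

**Part (i).** With $G_{ij}$ as in Section S.2, the vector $(r_i)$ is obtained by centering
$$
y_i=G_{ii}-\frac2{n-2}\sum_{j\ne i}G_{ij}.
$$
In a clean sample, $\operatorname{Cov}(\mathbf y)$ is $\tau^2\mathbf I_n$ plus a multiple of $\mathbf 1\mathbf 1^\top$.

Now let row 1 be the outlier. The mean of $y_1$ increases by $\Delta$, and the other means do not change. The terms $\langle\boldsymbol\delta,\mathbf x_j-\boldsymbol\mu\rangle$ in $G_{1j}$ are $o(\tau)$ in $L^2$. After their removal the $G_{ij}$ are uncorrelated, and (H4) shows that their variances change by $o(\tau^2)$.

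Each $r_i$ is a sum over columns with bounded fourth moments, and $\tau^2$ is at least of order $p$. By Lemma 1, $(r_i)/\tau$ converges to the centered version of a $\mathcal N((\theta,0,\dots,0),\mathbf I_n)$ vector, with $\theta=0$ in the clean case. The decision boundaries of Grubbs's rule have probability zero under this law, which proves (i).

For the other two parts, apply (S.2) jointly to the alarm and to the events that the output is $\{i\}$. This gives functions $\psi,\psi_1,\dots,\psi_n$ with $\sum_i\psi_i\le\psi$.

**Part (ii).** Take a background with a single label, where $F$ is uniform on $[-1,1]$. Let $h(x)=(x^2-1/3)/c_0$ with $c_0^2=4/45$. The functions $s_i^h=h(z_i)$ are orthonormal, and we identify their span with $\mathbb R^n$.

For $\kappa>1$, use Lemma 2 with $C=(\kappa^2-1)\gamma^{-2}C^{\gamma h}$. By (S.8), the terms with $|I|\ge2$ vanish as $\gamma\to0$. For small $\gamma$ and large $L$, the construction thus reproduces, to any prescribed accuracy, the behavior of the limiting rule at $\mathbf y\sim\mathcal N(\mathbf t,\kappa^2\mathbf I_n)$. In particular, $\psi$ has mean at most $\alpha$ whenever $\mathbf t=m\mathbf 1$ and $\kappa>1$.

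Choose $\theta'>\theta$ with $\Gamma(\theta')<\Gamma(\theta)+\epsilon/3$. Let alternative $i$ add $\theta'\kappa$ to the $i$th entry of $m\mathbf 1$. We use Hunt–Stein averaging. Draw $\log\kappa$ uniformly from $[\Lambda,2\Lambda]$ and $m$ uniformly from $[-\Lambda',\Lambda']$. Let $\Lambda'\to\infty$ and then $\Lambda\to\infty$. Under the null and under each alternative, the law of
$$
\Big(\bar y,\ \log\|\mathbf y-\bar y\mathbf 1\|,\ \frac{\mathbf y-\bar y\mathbf 1}{\|\mathbf y-\bar y\mathbf 1\|}\Big)
$$
approaches in total variation the product of the two uniform laws and the law of the direction. Indeed, the first two entries are shifts of $m$ and $\log\kappa$ by amounts that are negligible relative to their ranges.

Averaging over the two uniform variables gives a rule based on the direction alone. It has level at most $\alpha+o(1)$, and its average success probability changes by $o(1)$. Under alternative $i$, the density of the direction is a bounded increasing function of its $i$th entry, and this function is the same for every $i$. By the Neyman–Pearson lemma, Grubbs's rule maximizes the average success probability among level-$\alpha$ rules based on the direction. Hence there are $m$, $i$ and arbitrarily large $\kappa$ for which the limiting success probability is below $\Gamma(\theta)+2\epsilon/3$.

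It remains to check the separation in the construction for these values. All the conditional laws are symmetric. The coordinates are therefore centered and uncorrelated, so $\boldsymbol\delta=0$ and $w/p\to1/9$. The squares of two coordinates in the same group have covariance $\gamma^2c_0^2$.

The number of ordered pairs of coordinates in a common group has mean $p(p-1)(L-1)/(ML-1)$. Its variance is $O(p)$, because moving one coordinate changes it by at most $2L$. Hence, in probability,
$$
v/p\to c_0^2\{1+(\kappa^2-1)(1-1/L)\}\le c_0^2\kappa^2 .
$$
The outlier has the same limits, so (H4) holds. Also $\Delta=\theta'\kappa c_0\sqrt p$. Therefore, once $\kappa$ is large,
$$
\lim\frac\Delta\tau\ge\frac{\theta'\kappa c_0}{\sqrt{c_0^2\kappa^2+4}}\ge\theta .
$$
For each $p$, select a realization that obeys these limits and whose success probability is at most the average plus $o(1)$. With the accuracy of the construction set to $\epsilon/3$, this proves (ii).

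**Part (iii).** Start from a subsequence that attains the upper limit. Let $V$ be the span of the $s_i^h$, and put $y_i=\langle s_i^h,N\rangle$. By case (B) of Theorem 2, $\psi$ is a $\mathbb U$-test. The limiting average success probability is
$$
\frac{e^{-\|s_1^h\|^2/2}}n\sum_i\mathbb E\{\psi_i(N)e^{y_i}\}\le\frac{e^{-\|s_1^h\|^2/2}}n\,\mathbb E\Big\{\psi(N)\max_ie^{y_i}\Big\}.
$$
On an orbit, $\bar y$ is fixed and $\mathbf y-\bar y\mathbf 1$ is uniform on a sphere. The right side is therefore maximized by the alarm of Grubbs's rule, and that rule gives equality.

The covariance of $\mathbf y$ is $\theta^2\mathbf I_n$ plus a multiple of $\mathbf 1\mathbf 1^\top$. In direction $s_i^h$, its mean is the $i$th column of this matrix. The standardized shift is thus $\theta$, and the maximum is $\Gamma(\theta)$. Validity and attainment follow from Theorem 1 and the argument in Step 6 of Section S.4, with no truncation because the $s_i^h$ are bounded. ∎
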